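# The Price of Fixed Quanta: Deficit Round Robin versus Optimal Scheduling in Delay-Constrained Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—A Deficit Round Robin (DRR) scheduler is configured by one fixed quantum per flow. This paper determines the order of the delay that this restriction can cost on a single link, relative to an arbitrary scheduler. We assume that all $n$ flows obey their leaky buckets, and we allow real-valued quanta, including quanta smaller than a packet. Suppose that some scheduler meets a vector of delay targets at load $\rho<1$. We prove that suitable quanta meet the same targets multiplied by $\min\{n,\,2+\ln\frac1{1-\rho}\}$, up to explicit packet-size and round-length terms. Conversely, with small packets, there are instances on which every choice of quanta loses a factor arbitrarily close to $n-1$, or a factor $\Omega(\log\frac1{1-\rho})$. For fluid Generalized Processor Sharing the worst-case factor is exactly $n$. We also show that, up to additive terms of the same kind, $1.547$ times the capacity always removes the loss, whereas no factor below $5/4$ does. The upper bounds follow from an approximate conservation law for worst-case delays and a monotone iteration that computes the quanta.

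## I. Introduction and Related Work

Deficit Round Robin (DRR) [1] is a standard implementation of weighted fair sharing, whose fluid ideal is Generalized Processor Sharing (GPS) [2]. It keeps no time stamps, and its only parameters are the quanta of the flows. Earliest Deadline First (EDF) needs a deadline for every packet. In return, it meets every achievable vector of delay targets to within one packet time [3], [4].

We consider $n$ leaky-bucket flows at a server of capacity $c$. For this system, Mukherjee, Kuri and Singh [5] asked when there exist quanta that meet given delay targets. They relaxed a delay bound of Tabatabaee and Le Boudec [6], proved that the resulting set of quanta is convex, and optimized over it by a fixed-point iteration. That set can be empty even when the targets are almost $n$ times larger than achievable ones (Remark 2). Its emptiness therefore does not tell us whether the targets, the bound or DRR itself is at fault.

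Sharper bounds, which use the envelopes of the competing flows, are available for GPS [2], [7] and for DRR [6], [8]. They evaluate given weights. Panagakis, Dukkipati, Stavrakakis and Kuri [9] gave an algorithm that finds feasible GPS weights whenever they exist. These results do not bound the distance between the best weights and the best scheduler. The closest such comparison that we know concerns fixed priorities, which are a limiting case of weights. For sporadic tasks with arbitrary deadlines, they need twice the speed of EDF in the worst case [10], and the upper bound of two carries over to fluid leaky-bucket flows. We address two questions:

- **Existence:** By what factor must achievable delay targets be stretched before quanta are sure to exist on the same link?
- **Bandwidth:** How much additional capacity makes the stretch small, or unnecessary?

Let $\rho$ be the load, $L$ the maximum packet length, and $\Delta$ the ratio of the largest target to the smallest. Our main result, Theorem 3, states that for any achievable targets $d_i$ and any $Q>0$ there are real-valued quanta with sum $Q$ whose worst-case delays satisfy

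$$D_i\le K\Big(d_i+\frac{nL}{c}\Big)+\frac{2Q}{c},\qquad K=\min\Big\{n,\ 2+\ln\frac1{1-\rho},\ 4+\ln\Delta\Big\}.$$

Theorem 1 shows that the first term of $K$ is optimal to within one, that the second has the optimal order, and that the third has the optimal leading coefficient. These lower bounds concern the delays that DRR actually produces, for all quanta, so no better delay analysis can remove them. Theorem 4 treats additional capacity. At $1+\varepsilon$ times the capacity, stretch $1+\ln(1+1/\varepsilon)$ suffices, even for piecewise-linear concave envelopes, and this order is optimal. For leaky buckets, $1.547$ times the capacity leaves only additive terms.

Section II describes the model. Section III gives a delay bound and states the optimization problem. Section IV proves the conservation law and the lower bounds. Section V presents the algorithm and the upper bounds, and Section VI concludes.

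## II. System Model

### A. System Setup

A server of rate $c$ is shared by $n$ flows, each with its own FIFO queue. In any closed interval of length $t\ge0$, flow $i$ brings at most $\alpha_i(t)=b_i+r_it$ bits, where $b_i,r_i>0$. Packets have arbitrary lengths in $(0,L]$, and finitely many arrive in any bounded interval. The system starts empty, and the total rate $R=\sum_i r_i$ is less than $c$. Table I collects the notation.

### B. Scheduling: Deficit Round Robin (DRR)

We use the scheduler of [5], [6]. The queues are visited in a fixed cyclic order, and $n$ consecutive visits make a round. A visit to an empty queue does nothing. A visit to a non-empty queue $i$ adds the quantum $q_i$ to its deficit. Packets are then sent, and their lengths subtracted from the deficit, as long as the head packet fits in the deficit.

We call a visit *clearing* if the queue is empty when it ends. The deficit is then reset to zero. After any other visit the deficit is less than $L$.

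Only transmissions take time, and the scheduler pauses when all queues are empty. Arrivals at an instant are registered before the scheduler acts at that instant. As in the analysis of [5], the quanta are positive real numbers.

### C. Delay Requirements

Flow $i$ has a target $d_i>0$. We write $D_i(q)$ for the supremum of the delays of its packets over all arrival patterns in which every flow obeys its envelope. Thus $D_i(q)$ is the actual worst-case delay.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $b_i,\ r_i,\ d_i$ | Burst, rate and delay target of flow $i$ |
| $B_U,\ R_U$ | Total burst and total rate of a set $U$ of flows |
| $c,\ \rho=R/c$ | Capacity and load |
| $L,\ \Lambda=nL$ | Maximum packet length and packet term |
| $\Delta$ | $\max_i d_i/\min_i d_i$ |
| $q_i,\ Q$ | Quantum of flow $i$ and sum of the quanta |

## III. Delay Bound Analysis and Optimization Problem

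Let $U$ be a non-empty set of flows with positive weights $\phi_j$. For $v\ge0$, let $T_U(v)$ be the largest $t\ge0$ such that

$$ct\le\Lambda+\sum_{j\in U}\min\{\phi_jv,\ \alpha_j(t)\}.\tag{1}$$

For $i\in U$, define

$$G_i^U(\phi)=\sup_{u\ge0}\Big\{T_U\big(\alpha_i(u)/\phi_i\big)-u\Big\}.\tag{2}$$

We omit $U$ when it contains all flows. The term $\Lambda=nL$ does not depend on $U$. If $\Lambda$ is replaced by zero, then $T$ is the inverse of the universal service curve of Parekh and Gallager, and $G_i(\phi)$ is the exact worst-case delay of flow $i$ under fluid GPS [2], [7].

The right side of (1) is non-negative and jointly concave in $(v,t)$. This gives the following properties.

- Inequality (1) holds exactly for $t\in[0,T_U(v)]$, with equality at $t=T_U(v)$.
- $T_U$ is concave and non-decreasing. In particular, $T_U(av)\le aT_U(v)$ for $a\ge1$.
- Enlarging $U$, a weight, an envelope or $\Lambda$ cannot decrease $T_U(v)$.
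- $T_U(v)\le T_\infty$, where $T_\infty$ solves $ct=\Lambda+\sum_{j=1}^n\alpha_j(t)$.

**Remark 1.** Scaling all weights leaves $G_i^U$ unchanged. Let $\psi$ be weights on $U$, let $\phi$ be weights on all flows, and let $i$ minimize $\phi_j/\psi_j$ over $j\in U$. After scaling, $\phi_i=\psi_i$ and $\phi_j\ge\psi_j$ on $U$. Hence $G_i(\phi)\ge G_i^U(\psi)$.

GPS service curves were first transferred to DRR by Bouillard [8]. We need a version with a simple error term, which we prove directly.

**Lemma 1 (Delay Bound).** *For all quanta $q$ and every flow $i$,*
$$D_i(q)\le G_i(q)+Q/c.$$

*Proof.* See Appendix A. ∎

The problem that we study is

$$\begin{aligned}\text{minimize}\quad&K\\ \text{subject to}\quad&D_i(q)\le Kd_i\ \ (i=1,\dots,n),\qquad q>0.\end{aligned}\tag{3}$$

We call $K$ the *stretch*. An instance *forces stretch $K$* if, for every $L>0$ and every $q$, some flow has $D_i(q)>Kd_i$.

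## IV. Properties of the Constraint Set

In this section we first bound from below a weighted sum of the targets that any scheduler can meet. We then bound the same sum from above for the delays $G_i^U$. Finally, we construct instances that force a large stretch, starting from two flows.

### A. Necessary Conditions for a Non-Empty Feasible Set

Call $d$ *admissible at capacity $c$* if

$$\sum_{i:\,d_i\le t}\alpha_i(t-d_i)\le ct\qquad\text{for all }t\ge0.\tag{4}$$

This is the classical EDF condition. When it holds, non-preemptive EDF meets the targets $d_i+L/c$ [3], [4]. Our upper bounds use only the standard necessity of (4).

**Lemma 2.** *If some scheduler meets $d$ on all conforming traffic, then $d$ is admissible. If $d$ is admissible at capacity $c$, then every non-empty set $U$ satisfies*

$$B_U\le\sum_{i\in U}r_id_i+(c-R_U)\max_{i\in U}d_i.\tag{5}$$

*Proof.* Let all flows send as much as they may from time zero, in arbitrarily small packets. The data of flow $i$ that arrive by time $t-d_i$ must leave by time $t$, which gives (4). For (5), set $t=\max_{i\in U}d_i$ in (4) and drop the flows outside $U$. ∎

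### B. A Conservation Law for Worst-Case Delays

Kleinrock's conservation law [11] fixes a load-weighted sum of mean delays. Worst-case delays obey no exact law of this kind, because different flows can reach their worst cases at different times. The next lemma gives an approximate law that holds for all weights.

**Lemma 3 (Conservation Law).** *Fix $U$ and $\phi$, and put $z=c-R_U$ and $B'=B_U+\Lambda$. Let $0<E_i\le G_i^U(\phi)$ for $i\in U$, with $E_{\max}/E_{\min}\le\Delta$. Then*

$$zE_{\max}\le B',\qquad\sum_{i\in U}r_iE_i\le B'\Big(1+\ln\frac cz\Big),\tag{6}$$

$$\sum_{i\in U}r_iE_i+zE_{\max}\le B'\min\{|U|,\ 4+\ln\Delta\}.\tag{7}$$

*Proof.* As in the feasible orderings of [2], number the flows of $U$ so that $\phi_1/r_1\ge\dots\ge\phi_m/r_m$. Put
$$z_i=c-\sum_{j<i}r_j,\qquad\beta_i=\Lambda+\sum_{j<i}b_j,$$
so that $z_1=c$ and $z_{m+1}=z$. Fix $i$ and $u\ge0$, and let $v=\alpha_i(u)/\phi_i$ and $t=T_U(v)$.

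In (1), bound the terms with $j<i$ by $\alpha_j(t)$ and the others by $\phi_jv$. Since $\sum_{j\ge i}\phi_j\le z_i\phi_i/r_i$, we get $z_it\le\beta_i+z_i(b_i/r_i+u)$. Alternatively, bound term $i$ by $\phi_iv$ and all others by $\alpha_j(t)$. This gives $(z+r_i)t\le B'+r_iu$. Therefore

$$r_iE_i\le b_i+\frac{r_i}{z_i}\beta_i,\qquad(z+r_i)E_i\le B'.\tag{8}$$

Both parts of (6) follow, because $\beta_i\le B'$ and $r_i/z_i\le\ln(z_i/z_{i+1})$.

Summing the second inequality of (8) over $U$ gives the bound $|U|B'$ in (7).

For the remaining bound, we first show that $E_{\min}\le4B'/c$. If $z\ge c/2$, this follows from (6). Otherwise, the flows with $z_i>c/2$ have a total rate $R'\ge c/2$. Summing the first inequality of (8) over them gives $R'E_{\min}\le B'+2R'B'/c$, which proves the claim.

Thus $E_{\max}\le4\Delta B'/c$. Let $f(x)=\min\{B'/x,\ 4\Delta B'/c\}$. By (8) and (6),
$$r_iE_i\le b_i+\int_{z_{i+1}}^{z_i}f(x)\,dx,\qquad zE_{\max}\le\int_0^zf(x)\,dx.$$
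The left side of (7) is therefore at most $B'+\int_0^cf=B'(2+\ln4\Delta)$, which is less than $B'(4+\ln\Delta)$. ∎

### C. Empty Feasible Sets: Two-Flow Construction

We obtain lower bounds from auxiliary fluid systems, in which zero bursts are allowed. Consider such a system with total burst $B$ and total rate $R<c$. A *certificate* consists of positive weights $\psi_j$ and, for each flow $i$, positive numbers $v_i,t_i$ such that $\psi_iv_i\ge b_i$,

$$ct_i\le\sum_j\min\{\psi_jv_i,\ \alpha_j(t_i)\},\tag{9}$$

and
$$g_i:=t_i-\frac{\psi_iv_i-b_i}{r_i}>0.$$

A certificate shows that each flow $i$ suffers a delay of at least $g_i$ under GPS with the weights $\psi$. An equivalent form of (9) is

$$\sum_j\big(\alpha_j(t_i)-\psi_jv_i\big)^+\le B-(c-R)t_i.\tag{10}$$

The next lemma turns a certificate into a lower bound for all DRR quanta. It adds one *probe* flow, whose small target rules out long rounds.

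**Lemma 4.** *Suppose that a certificate is given and that $g/\kappa$ is admissible at capacity $c_0$. Let $0<K<\kappa$ and $0<p<c-R$. Then there is an instance with one more flow, positive bursts and total rate $R+p$ that forces stretch $K$ at capacity $c$. Its targets are admissible at capacity $c_0+p$ and satisfy*

$$\Delta=\frac{3+3\kappa}{1-K/\kappa}\cdot\frac{g_{\max}}{g_{\min}}+3\kappa.\tag{11}$$

*Under fluid GPS, the stretch exceeds $K$ for all weights even without the additional flow.*

*Proof.* See Appendix B. ∎

As a first application, take $(b_1,r_1)=(1,\frac12)$ and $(b_2,r_2)=(\frac12,\frac12)$. The targets $(1,2)$ are admissible at capacity $1$. Let $1<c<5/4$ and $\kappa=5/(4c)>1$. The weights $\psi=(1,\frac14)$ and the pairs $(v_i,t_i)=(i,\kappa i)$ satisfy (9) with equality, and they give $g=\kappa\cdot(1,2)$. Since $p$ may be arbitrarily small, Lemma 4 yields the following.

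**Corollary 1.** *For every $s\in(1,5/4)$, there is a three-flow instance that is admissible at capacity $c/s$ and forces a stretch greater than one at capacity $c$.*

### D. Empty Feasible Sets: $n$-Flow Case

**Theorem 1 (Lower Bounds).** *Among instances whose targets are admissible at the capacity $c$ of the server, the following hold.*

*(a) For $n\ge3$ and $0<K<n-1$, some instance with $n$ flows forces stretch $K$. For fluid GPS, the same holds for $n\ge2$ and $0<K<n$.*

*(b) For every $\rho\in[0.995,1)$, some instance of load $\rho$ forces stretch $\frac15\ln\frac1{1-\rho}-1$. Its targets are admissible even at capacity $\rho c$.*

*(c) For every $\gamma\in(0,1)$, there are instances with arbitrarily large $\Delta$ that force stretch $\gamma\ln\Delta$.*

*Proof.* See Appendix C. ∎

The idea is as follows. One flow brings a burst, and the other flows have geometrically decreasing rates. Near full load, the backlog created by the burst persists for a long time. EDF spreads it over all the flows. Under the weights of our certificates, it passes from one flow to the next, and each flow in turn holds a constant fraction of it. By Remark 1, no other weights can help all the flows at once.

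## V. Optimization Problem

### A. A Monotone Iteration

Let $e$ be a vector of positive targets. An *obstruction* to $e$ is a non-empty set $U$, with weights $\psi$ on $U$, such that $G_i^U(\psi)>e_i$ for every $i\in U$. The next theorem shows that obstructions are essentially the only reason for infeasibility. It is a statement of Collatz–Wielandt type, as in nonlinear Perron–Frobenius theory [12]. The iteration is of the kind used in power control [13].

**Algorithm 1: Finding quanta for the $n$-flow case**

1. **Input:** targets $e$, tolerance $\delta>0$, total quantum $Q>0$.
2. **Initialize:** $a\leftarrow1+\delta/T_\infty$ and $\phi\leftarrow(1,\dots,1)$.
3. **While** some flow $i$ has $G_i(\phi)>e_i+\delta$, set $\phi_i\leftarrow a\phi_i$.
4. **Return** $q_i=Q\phi_i/\sum_j\phi_j$.

**Theorem 2.** *If $e$ has an obstruction, then no weights satisfy $G_i(\phi)\le e_i$ for all $i$. If $e$ has no obstruction, then Algorithm 1 stops after at most $n^2\ln\Gamma/\ln a$ updates, where*
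$$\Gamma=1+\frac{an\max_i\alpha_i(T_\infty)}{(a-1)\Lambda},$$
*and its output satisfies $D_i(q)\le e_i+\delta+Q/c$ for all $i$.*

*Proof.* The first statement follows from Remark 1. The bound on $D_i(q)$ follows from Lemma 1 and scale invariance. It remains to find an obstruction whenever some weight exceeds $\Gamma^n$.

Sort the $n+1$ numbers $1,\phi_1,\dots,\phi_n$. Two neighbours have a ratio greater than $\Gamma$. Let $U$ be the set of flows above this gap, and fix $i\in U$.

The weight of $i$ has been raised at least once. Just before its last increase, it was $\phi_i/a$, and no other weight was larger than it is now. Hence, for the current weights, there is a $u\in[0,T_\infty]$ such that
$$t:=T(av)>u+e_i+\delta,\qquad\text{where }v=\alpha_i(u)/\phi_i.$$

In (1) at the point $(av,t)$, the flows outside $U$ contribute at most $avn\phi_i/\Gamma\le(a-1)\Lambda$. Divide (1) by $a$ and use $\alpha_j(t)/a\le\alpha_j(t/a)$. This gives
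$$c\,\frac ta\le\Lambda+\sum_{j\in U}\min\{\phi_jv,\ \alpha_j(t/a)\}.$$
Thus $T_U(v)\ge t/a\ge t-\delta>u+e_i$. So $G_i^U(\phi)>e_i$ for every $i\in U$. ∎

### B. Optimization at the Same Capacity

**Theorem 3 (Main Theorem).** *Let the leaky-bucket flows have load $\rho<1$, and let $d$ be admissible at capacity $c$. Put*
$$K=\min\Big\{n,\ 2+\ln\frac1{1-\rho},\ 4+\ln\Delta\Big\}.$$
*For every $Q>0$ there are real-valued quanta with sum $Q$, found by Algorithm 1, such that*
$$D_i(q)\le K\Big(d_i+\frac{nL}{c}\Big)+\frac{2Q}{c}\qquad\text{for all }i.$$

*Proof.* Take $e_i=K(d_i+\Lambda/c)$ and $\delta=Q/c$. By Theorem 2, it suffices to exclude an obstruction $(U,\psi)$.

If there is one, choose $\xi>1$ such that $E_i=\xi e_i\le G_i^U(\psi)$ on $U$. Then $E_{\max}/E_{\min}\le\Delta$ and $z=c-R_U\ge(1-\rho)c$. Lemma 3 gives
$$\sum_{i\in U}r_iE_i+zE_{\max}\le KB'.$$
Since $R_U+z=c$, inequality (5) shows that the same sum is at least $\xi K(B_U+\Lambda)>KB'$. This is a contradiction. ∎

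**Corollary 2.** *For fluid GPS with $n\ge2$ leaky-bucket flows, the supremum over admissible instances of the infimum over weights of the stretch is exactly $n$.*

*Proof.* The GPS delays are at most the $G_i$, for any $\Lambda>0$. Let $\Lambda$ and $\delta$ tend to zero in the preceding proof. Theorem 1(a) gives the reverse inequality. ∎

The factor $K$ is below $4.31$ at load $0.9$ and below $6.61$ at load $0.99$, for any number of flows. The objective in [5] is the sum $Q$. Taking $Q=c\min_id_i/2$ makes the term $2Q/c$ add at most one to the stretch.

**Remark 2.** Two simpler designs lose much more.

The bound used in [5], and its convex relaxation, are both at least $b_iQ/(cq_i)$. They can therefore certify targets $Kd$ only if $\sum_ib_i/d_i\le Kc$. Take $b_i=M^i$ and $d_i=(b_1+\dots+b_i)/(c-R)$. These targets are admissible, and the required $K$ is at least $(1-o(1))(1-\rho)n$ as $M\to\infty$.

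Next, consider strict priorities with distinct levels and $n$ identical flows. The common target $nb_1/c$ is admissible, but the last flow can wait $(n-1)b_1/(c-R+r_1)$. As $n\to\infty$ at fixed load, the ratio tends to $1/(1-\rho)$.

### C. Optimization with Additional Capacity

**Theorem 4.** *Let $d$ be admissible at capacity $c_0$, let the DRR server have capacity $c>c_0$, and let $Q>0$.*

*(a) Suppose that $c=(1+\varepsilon)c_0$ and that each envelope is a minimum of finitely many leaky buckets. Then there are real-valued quanta with sum $Q$ such that*
$$D_i(q)\le\Big(1+\ln\big(1+\tfrac1\varepsilon\big)\Big)\Big(d_i+\frac{nL}{c_0}\Big)+\frac{2Q}{c}\qquad\text{for all }i.$$

*(b) Suppose that each envelope is a single leaky bucket and that $c/c_0\ge1+e^{-\pi/(3\sqrt3)}=1.546\ldots$. Then there are real-valued quanta with sum $Q$ such that*
$$D_i(q)\le d_i+\frac{4nL}{c_0}+\frac{2Q}{c}\qquad\text{for all }i.$$

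*Proof.* Part (b) is proved in Appendix D.

For (a), the proofs of Lemma 1 and Theorem 2 require only that the envelopes be positive, non-decreasing and concave, with total long-term rate below $c$. Admissibility bounds that rate by $c_0$. Put $K=1+\ln(1+1/\varepsilon)$, $e_i=K(d_i+\Lambda/c_0)$ and $\delta=Q/c$. Suppose that $(U,\psi)$ is an obstruction, and let $\bar d=\max_{i\in U}d_i$.

On $[\bar d,\infty)$, the function $\sum_{i\in U}\alpha_i(t-d_i)-c_0t$ is concave, piecewise linear and non-positive. It attains its maximum at some $t^*$. Choose a supporting line $b_i+r_it$ of each $\alpha_i$ at $t^*-d_i$, as follows.

- If $t^*=\bar d$, take the right slopes, so that $R_U\le c_0$.
- Otherwise, take slopes between the right and left slopes so that $R_U=c_0$.

In both cases, (4) at $t^*$ gives
$$B_U\le\sum_{i\in U}r_id_i+(c_0-R_U)\bar d.$$

Replacing the envelopes by these lines cannot decrease any $G_i^U(\psi)$. Apply (6) to the lines, with $E_i=G_i^U(\psi)>e_i$ and $z=c-R_U$. We obtain
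$$KB'<\sum_{i\in U}r_iE_i+(c_0-R_U)E_{\max}\le B'\Big(1+\ln\frac cz+1-\frac{c-c_0}{z}\Big).$$
Since $1-x\le\ln(1/x)$, the right side is at most $B'\big(1+\ln\frac c{c-c_0}\big)=KB'$. This is a contradiction. ∎

For $\varepsilon\le0.005$, Theorem 1(b) with $\rho=1/(1+\varepsilon)$ shows that the factor in (a) cannot be lowered below $\frac15\ln(1+1/\varepsilon)-1$. By Corollary 1, the constant in (b) cannot be lowered below $5/4$.

## VI. Conclusion

We have compared the best configuration of DRR with the best scheduler on a single link. For conforming leaky-bucket flows and small packets, the worst-case stretch lies between $n-1$ and $n$, and it has order $\log\frac1{1-\rho}$ as the load approaches one. A constant factor of additional capacity removes the stretch.

Two constants remain undetermined. The coefficient of $\ln\frac1{1-\rho}$ lies between $1/5$ and $1$, and the capacity factor that removes the stretch lies between $5/4$ and $1.547$. The guarantees require every flow to be policed. The quanta may also be very unequal and smaller than a packet, so the constant per-packet work of DRR is not guaranteed. Imposing $q_i\ge L$ and allowing hierarchical weights are natural next steps.

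## References

[1] M. Shreedhar and G. Varghese, "Efficient fair queuing using deficit round-robin," *IEEE/ACM Trans. Netw.*, vol. 4, no. 3, 1996.

[2] A. K. Parekh and R. G. Gallager, "A generalized processor sharing approach to flow control in integrated services networks: The single-node case," *IEEE/ACM Trans. Netw.*, vol. 1, no. 3, 1993.

[3] L. Georgiadis, R. Guérin, and A. Parekh, "Optimal multiplexing on a single link: Delay and buffer requirements," *IEEE Trans. Inf. Theory*, vol. 43, no. 5, 1997.

[4] J. Liebeherr, D. E. Wrege, and D. Ferrari, "Exact admission control for networks with a bounded delay service," *IEEE/ACM Trans. Netw.*, vol. 4, no. 6, 1996.

[5] A. Mukherjee, J. Kuri, and C. Singh, "Convexity and optimization in deficit round robin scheduling for delay-constrained systems," arXiv:2503.23366, 2025.

[6] S. M. Tabatabaee and J.-Y. Le Boudec, "Deficit round-robin: A second network calculus analysis," *IEEE/ACM Trans. Netw.*, vol. 30, no. 5, 2022.

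[7] A. Burchard and J. Liebeherr, "A general per-flow service curve for GPS," arXiv:1804.08034, 2018.

[8] A. Bouillard, "Individual service curves for bandwidth-sharing policies using network calculus," *IEEE Netw. Lett.*, vol. 3, no. 2, 2021.

[9] A. Panagakis, N. Dukkipati, I. Stavrakakis, and J. Kuri, "Optimal call admission control on a single link with a GPS scheduler," *IEEE/ACM Trans. Netw.*, vol. 12, no. 5, 2004.

[10] R. I. Davis, A. Burns, S. Baruah, T. Rothvoß, L. George, and O. Gettings, "Exact comparison of fixed priority and EDF scheduling based on speedup factors for both pre-emptive and non-pre-emptive paradigms," *Real-Time Syst.*, vol. 51, no. 5, 2015.

[11] L. Kleinrock, "A conservation law for a wide class of queueing disciplines," *Naval Res. Logist. Quart.*, vol. 12, 1965.

[12] S. Gaubert and J. Gunawardena, "The Perron–Frobenius theorem for homogeneous, monotone functions," *Trans. Amer. Math. Soc.*, vol. 356, no. 12, 2004.

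[13] R. D. Yates, "A framework for uplink power control in cellular radio systems," *IEEE J. Sel. Areas Commun.*, vol. 13, no. 7, 1995.

## Appendix

### A. Proof of Lemma 1

Take $\phi=q$ and fix a busy period of the server. It contains finitely many visits. Let $\ell_k$ be the longest duration of a run of at most $kn$ consecutive visits in this period.

**Step 1: $\ell_k\le T(k)$ for every integer $k\ge1$.**

The sequence $\ell_k$ is eventually constant, and $T$ is positive and non-decreasing. Hence $\lambda=\max_k\ell_k/T(k)$ is attained at some $k$. Suppose that $\lambda>1$. Let $W$ be a run of at most $kn$ visits with duration $t=\ell_k=\lambda T(k)$. For every integer $m\ge0$,

$$\ell_{k+m}\le\lambda T(k+m)\le(1+m/k)\,t.\tag{12}$$

We claim that each flow $j$ sends at most $L+\min\{kq_j,\alpha_j(t)\}$ bits in $W$. It enters $W$ with a deficit below $L$ and is visited at most $k$ times, so it sends at most $L+kq_j$. We may therefore assume that $\alpha_j(t)<kq_j$ and that $j$ is visited in $W$.

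Go back to the end of the last clearing visit to $j$ before $W$, or to the start of the busy period if there is none. Let $m$ be the number of visits to $j$ between that point and $W$. None of them is clearing, so together they send at least $mq_j-L$ bits.

All bits that $j$ sends in these $m$ visits or in $W$ arrive between that point and the end of its last visit in $W$. This span consists of at most $(k+m)n$ visits. By (12) and the concavity of $\alpha_j$, the amount that $j$ sends in $W$ is at most
$$\alpha_j(\ell_{k+m})-mq_j+L\le\Big(1+\frac mk\Big)\alpha_j(t)-mq_j+L\le\alpha_j(t)+L.$$
This proves the claim.

The server sends $ct$ bits in $W$. Summing the claim over $j$ shows that (1) holds at $(k,t)$. Hence $t\le T(k)$, contradicting $\lambda>1$.

**Step 2: The delay of a packet.**

Consider a packet of flow $i$. Let $s$ be the end of the last clearing visit to $i$ before its arrival, or the start of the busy period if there is none. Let the packet arrive at time $s+u$.

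From $s$ onward, at most $\alpha_i(u)$ bits of flow $i$ arrive up to and including this packet. Until the packet is sent, each further visit to $i$ adds $q_i$ to the deficit, and the deficit is not reset. The packet therefore leaves within $k=\lceil\alpha_i(u)/q_i\rceil$ visits to $i$. By Step 1, its delay is at most $T(k)-u$.

Finally, concavity gives $T(v+1)-T(v)\le T(1)-T(0)\le Q/c$. Thus the delay is at most $T(\alpha_i(u)/q_i)-u+Q/c\le G_i(q)+Q/c$. ∎

### B. Proof of Lemma 4

In this proof, $\alpha_j$, $B$ and $R$ refer to the fluid system. The function $T$ is defined by (1) for that system, with the weights $\psi$ and with $\Lambda=0$. By (9), $t_i\le T(v_i)$. By (10), $t_i\le t^*:=B/(c-R)$.

**Step 1: The instance.**

Put
$$\eta=\frac{(1-K/\kappa)\,g_{\min}}{3+3\kappa}.$$
Give flow $j$ the envelope $\alpha_j(t+3\eta)$ and the target $d_j=g_j/\kappa+3\eta$. This does not increase its term in (4). Give the probe the rate $p$, the target $\eta/\kappa$ and the burst $p\eta/\kappa$. Its term in (4) is at most $pt$.

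The targets are therefore admissible at capacity $c_0+p$, and (11) holds. The choice of $\eta$ also gives

$$g_j-2\eta>Kd_j\qquad\text{for every original flow }j.\tag{13}$$

Under GPS without the probe, the certificate and Remark 1 show that, for any weights, some flow $i$ has a worst-case delay of at least $g_i$. Larger bursts cannot reduce a worst-case delay. Together with (13), this proves the statement about GPS.

Now fix $L$ and $q$. If the worst-case delay of the probe exceeds $\eta$, its stretch exceeds $\kappa>K$, and we are done. Assume that it does not. By (13), it suffices to find a packet of some original flow $i$ with a delay of at least $g_i-2\eta$.

**Step 2: The traffic.**

The probe stays silent. For each other flow $j$, choose a packet length $\lambda_j\le\min\{L,\eta r_j\}$ such that $q_j/\lambda_j$ is an integer. Let its arrivals in $[0,t]$ be
$$A_j(t)=\lambda_j\big\lfloor\alpha_j(t+3\eta)/\lambda_j\big\rfloor.$$
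This traffic conforms, because an interval $[s,t]$ with $s>0$ receives at most $r_j(t-s)+\lambda_j$ bits.

We have $A_j(t)>\alpha_j(t+2\eta)$, so the total arrivals exceed $ct$ for all $t\le t^*$. The server is therefore busy throughout $[0,t^*]$. Also, every visit to $j$ either is clearing or sends exactly $q_j$ bits.

The server cannot work for longer than $\eta$ without visiting the queue of the probe. Otherwise, a single probe packet inserted just after the start of that interval would wait longer than $\eta$.

Count rounds from time zero. Each round contains one visit to the probe, so a round that begins by time $t^*-2\eta$ lasts at most $2\eta$. We consider only such rounds. Let $s_k$ be the end of round $k$, and let $Y_j(k)$ be the amount that flow $j$ sends in the first $k$ rounds. Then

$$cs_k=\sum_jY_j(k),\qquad Y_j(k)\ge\min\{Y_j(k-1)+q_j,\ \alpha_j(s_k)\}.\tag{14}$$

The inequality holds because, after a clearing visit in round $k$, we have $Y_j(k)\ge A_j(s_{k-1})>\alpha_j(s_k)$.

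**Step 3: Comparison with the fluid system.**

Let $h=\min_jq_j/\psi_j$, and let $i$ attain this minimum. Put $y_j(v)=\min\{\psi_jv,\alpha_j(T(v))\}$, so that $\sum_jy_j(v)=cT(v)$. Each $y_j$ is concave and vanishes at zero. Hence $y_j(v+h)-y_j(v)\le y_j(h)\le q_j$.

We prove by induction on $k$ that

$$s_k\ge T(kh)\qquad\text{and}\qquad Y_j(k)\ge y_j(kh)\ \text{ for all }j.\tag{15}$$

The case $k=0$ is trivial. Given the case $k-1$, (14) yields

$$Y_j(k)\ge\min\{y_j(kh),\ \alpha_j(s_k)\}.\tag{16}$$

Suppose that $x=T(kh)-s_k>0$. The right side of (16) is then at least $y_j(kh)-r_jx$. Summing over $j$ gives $cx\le Rx$, which is impossible. So $s_k\ge T(kh)$, and (16) gives the second part of (15).

**Step 4: A late packet.**

Consider the first packet of flow $i$ that brings its cumulative arrivals to at least $\psi_iv_i$. It arrives by time $(\psi_iv_i-b_i)/r_i$. It is sent in a round $k$ with $kq_i\ge\psi_iv_i$, that is, with $kh\ge v_i$.

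Suppose that it leaves before $t_i-2\eta$. Then round $k$ begins before $t^*-2\eta$ and ends before $t_i$. But (15) gives $s_k\ge T(v_i)\ge t_i$, a contradiction. The delay of the packet is therefore at least $g_i-2\eta$. ∎

### C. Proof of Theorem 1

Both constructions use fluid flows $0,1,\dots,m$. Only flow $0$ has a burst, and $g_0=g_{\max}$. In such a system, $g/\kappa$ is admissible at capacity $R$ for

$$\kappa=\frac1{b_0}\sum_{j=0}^mr_jg_j.\tag{17}$$

Indeed, for $t<g_0/\kappa$ the sum in (4) contains no burst, and for $t\ge g_0/\kappa$ it equals $Rt$.

**Parts (a) and (c).**

Fix $\sigma\in(0,1)$ and $m\ge1$. Choose the rates so that
$$z_j:=r_j+\dots+r_m=\sigma^{j-1}\quad(1\le j\le m),\qquad r_0=r_m.$$
Let $\theta\in(0,\frac12)$ be small enough that $r_0(1/\theta-1)\ge2$. Set
$$b_0=1+\theta,\qquad\psi_j=r_j(1+\theta^{2j+1})\quad(0\le j\le m),$$
$$v_0=t_0=\frac1{r_0},\qquad v_i=\frac{\theta^{-2i}}{z_i},\quad t_i=v_i+\frac1{z_i}\quad(1\le i\le m).$$
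Take $c=R+\theta/\max_it_i$. The right side of (10) is then at least $1$.

For $i=0$, only flow $0$ contributes to the left side of (10), and it contributes $1$. For $i\ge1$,
$$r_jt_i-\psi_jv_i=\frac{r_j}{z_i}\big(1-\theta^{2(j-i)+1}\big).$$
The flows $j\ge i$ contribute at most $1$ in total. The flows $1\le j<i$ contribute nothing. For $j=0$ the displayed quantity is at most $-2$, so flow $0$ contributes nothing either.

We thus have a certificate with $g_0=1/r_0$ and $g_i=(1-\theta)/z_i$ for $i\ge1$. As $\theta\to0$, (17) gives
$$\kappa\to1+\sum_{j=1}^m\frac{r_j}{z_j}=2+(m-1)(1-\sigma).$$

For (a), take $\sigma$ small and then $\theta$ small, so that $\kappa$ approaches $m+1$. Lemma 4 gives instances with $n=m+2$ flows for DRR and $n=m+1$ flows for GPS.

For (c), fix $\sigma$ and let $m\to\infty$. For each $m$, choose $\theta$ so that $\kappa$ is within $1$ of its limit, and apply Lemma 4 with $K=\sigma\kappa$. Since $g_{\max}/g_{\min}=\sigma^{1-m}/(1-\theta)$, equation (11) gives $\ln\Delta=m\ln(1/\sigma)+O(\ln m)$. Therefore
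$$\frac K{\ln\Delta}\to\frac{\sigma(1-\sigma)}{\ln(1/\sigma)}.$$
This limit exceeds $\gamma$ when $\sigma$ is close enough to $1$.

**Part (b).**

Put $\varepsilon=1.1(1-\rho)$ and $c=1+\varepsilon$. Let $N=3^m$ be the largest power of $3$ with $\varepsilon N^2\le1/20$. Since $\rho\ge0.995$, we have $m\ge1$. Define
$$r_0=1/N,\qquad b_0=\psi_0=4.55,\qquad v_0=1,\qquad t_0=N,$$
and, for $1\le j\le m$,
$$r_j=2\cdot3^{-j},\qquad\psi_j=(N-j)r_j,\qquad v_j=3^j,\qquad t_j=(N-j+1)3^j.$$
Then $R=1$ and every $t_i$ is at most $N^2$. The right side of (10) is therefore at least $4.5$.

For $i=0$, the left side of (10) is $1+\sum_{j=1}^m2j\,3^{-j}\le2.5$.

For $i\ge1$, flow $0$ contributes nothing, because $b_0+r_0t_i-\psi_0v_i\le4.55-3.55v_i<0$. The other flows contribute
$$\sum_{j=i}^m2(j-i+1)3^{i-j}\le2\sum_{k\ge0}(k+1)3^{-k}=4.5.$$

We thus have a certificate with $g_0=N$ and $g_j=3^j$ for $j\ge1$. By (17), $\kappa=(2m+1)/4.55$. The maximality of $m$ gives $3^{2m+1}>1/(66(1-\rho))$. Since $4.55\ln3<5$ and $\ln66<5$,
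$$\kappa>\frac15\Big(\ln\frac1{1-\rho}-\ln66\Big)>\frac15\ln\frac1{1-\rho}-1.$$

Apply Lemma 4 with $c_0=1$ and $p=\rho c-1=(1-\rho)(1.1\rho-1)$, which lies in $(0,\varepsilon)$. The resulting instance has load $\rho$, and its targets are admissible at capacity $1+p=\rho c$. ∎

### D. Proof of Theorem 4(b)

Put $e_i=d_i+4\Lambda/c_0$ and $\delta=Q/c$. By Theorem 2, it suffices to exclude an obstruction $(U,\psi)$. Suppose that there is one. All sums below are over flows of $U$.

For each $i\in U$, choose $u_i\ge0$ such that
$$\tau_i:=T_U(v_i)>u_i+e_i,\qquad\text{where }x_i=\alpha_i(u_i),\quad v_i=x_i/\psi_i.$$
Choose units of time and data so that $\max_i\tau_i=1$ and $c_0=1$. Then $\Lambda<1/4$.

**Step 1: Consequence of the obstruction.**

Let $0<y<1$, and put $v=\min\{v_iy/\tau_i:\ \tau_i>y\}$. The concavity of $T_U$ gives $T_U(v)\ge y$, so (1) holds at $(v,y)$. Bound term $i$ of (1) by $\alpha_i(y)\le x_i+r_iy$ if $\tau_i\le y$, and by $\psi_iv\le x_iy/\tau_i$ otherwise. Dividing by $y$ gives

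$$c\le\frac\Lambda y+\sum_i\frac{x_i}{\max\{\tau_i,y\}}+\sum_{i:\,\tau_i\le y}r_i.\tag{18}$$

**Step 2: Consequence of admissibility.**

If $\tau_i\le t$, then $t-4\Lambda\ge d_i$ and $x_i+r_i(t-\tau_i)\le\alpha_i(t-4\Lambda-d_i)$. By (4), for $t>\Lambda$,

$$F(t):=\Lambda+\sum_{i:\,\tau_i\le t}\big(x_i+r_i(t-\tau_i)\big)\le\Lambda+(t-4\Lambda)^+<t.\tag{19}$$

**Step 3: Averaging.**

Let $\omega=e^{-2\pi/(3\sqrt3)}$, which exceeds $1/4$. Define $H(t)=0$ for $t<\omega$, and
$$H(t)=\frac2{\sqrt3}\sqrt t\,\sin\Big(\frac\pi3+\frac{\sqrt3}2\ln t\Big),\qquad\omega\le t\le1.$$
On $[\omega,1]$, differentiation gives
$$H'(t)=\frac2{\sqrt{3t}}\sin\Big(\frac{2\pi}3+\frac{\sqrt3}2\ln t\Big)>0,\qquad H''(t)=-\frac{H(t)}{t^2}.$$
Moreover, $H(\omega)=0$, $H(1)=H'(1)=1$, and the right derivative at $\omega$ is $\omega^{-1/2}$.

Let $Y$ be a random variable with distribution function $H$. Let $\mu$ be the measure on $[\omega,1]$ with density $H(t)/t^2$ and an additional unit mass at $1$. For $0\le\tau\le1$,
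$$\mathbb E\,\frac1{\max\{\tau,Y\}}=1+\int_\tau^1\frac{H(t)}{t^2}\,dt=\mu[\tau,1]=H'(\max\{\tau,\omega\}).$$
It follows that
$$\int(t-\tau)^+\,d\mu(t)=\int_\tau^1\mu[x,1]\,dx\ge1-H(\tau)=\mathbb P(Y\ge\tau),$$
and that
$$\int t\,d\mu(t)=\omega H'(\omega)+1=1+\sqrt\omega.$$

Set $y=Y$ in (18) and take expectations. Then use these relations and (19), which applies because $\omega>\Lambda$:
$$c\le\int F(t)\,d\mu(t)<\int t\,d\mu(t)=1+e^{-\pi/(3\sqrt3)}.$$
This contradicts the assumption on $c/c_0$. ∎
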